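# Sonar: Exact Segment Search in Sublinear Time, Down to Gaps of Almost One Token

Claude

*Autonomous unpublished manuscript*

## Abstract

Radar (Hao et al., 2025) accelerates decoding by cutting a context of $t$ tokens into $\sqrt t$ segments and searching for those with the most attention. Let $R$ bound the scaled product of query and key norms. To run in sublinear time, Radar's theorem needs an attention gap of at least $e^Rt^{-3/4}$. Optimal coresets need $e^R/t$, and guarantees based on sampling stop at $t^{-3/4}$. We propose Sonar, which handles gaps of $t^{-1+\eta}$, with no factor $e^R$, in amortized time $d\,t^{1-\Omega(1)}$. This holds for every fixed $\eta>0$, every $R=O(\log t)$ and every dimension $d$. Sonar uses near-linear memory and, with high probability, returns the exact top segments even for adaptive queries. After a polynomially small perturbation of the keys, it needs no gap assumption. Under the Strong Exponential Time Hypothesis (SETH), the range $R=O(\log t)$ cannot be enlarged.

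## 1 Introduction

A Transformer compares each new query with every cached key, so generating $t$ tokens takes quadratic time. A common remedy is to attend only to the most relevant blocks of the cache. The difficulty is to find these blocks without reading all of them.

Radar scores each block with a vector of random features. Its main theorem states that the best block is found when its attention exceeds that of the others by a sufficient gap. Two lines of research give better estimators. Hashing reduces the dependence on the norms, but relative accuracy $\epsilon$ still costs $\epsilon^{-2}$ samples (Charikar et al., 2020). Coresets cost about $e^R/\epsilon$, which is optimal for summaries (Chen et al., 2026a; Liberty et al., 2026).

Both restrictions matter. Blocks of $c$ tokens with independent, identically distributed bounded logits differ by a relative amount of about $c^{-1/2}$. At that accuracy, $\epsilon^{-2}$ is the size of the whole block. Meanwhile, the norms reported for trained models give $R$ between roughly 20 and 35 (Chen et al., 2026b), so $e^R$ exceeds the context length.

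In this paper, we propose Sonar (**s**elf-**o**rga**n**izing **a**ttention **r**anking), which removes both restrictions asymptotically. Sonar learns centers for the keys from the queries it receives. After a bounded number of corrections, almost all centered keys are nearly orthogonal to the current query. A coreset accounts for these keys without the factor $e^R$, and hashing finds the others. Our contribution is theoretical: the saving is polynomial in $t$, but its exponent is very small.

## 2 Methodology

Section 2.1 sets up the problem, Section 2.2 describes the algorithm, and Section 2.3 states its guarantees.

### 2.1 Background

**Dot-product attention.** Suppose keys and queries in $\mathbb R^d$ have norm at most $\zeta$, and let $R$ be any upper bound on $\zeta^2/\sqrt d$. After rescaling, keys $k_i$ and queries $q$ lie in the unit ball and the logits are $R\langle q,k_i\rangle$. There are up to $c$ segments $S_l$, each with $c$ keys, and we write $t=c^2$. The mass and the attention of a segment are
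$$\beta_l=\sum_{i\in S_l}e^{R\langle q,k_i\rangle},\qquad a_l=\frac{\beta_l}{\sum_j\beta_j}.$$
We write $a_{(1)}\ge a_{(2)}\ge\cdots$ for the sorted values.

**The guarantee of Radar.** With $n$ features, Radar spends $cn$ operations on scoring the segments. Theorem 2 of Hao et al. (2025) states that it finds the top segment with probability $1-\delta$ if
$$a_{(1)}-a_{(2)}\ \ge\ \frac{e^R}{c}\sqrt{\frac{8\log(2(c-1)/\delta)}{n}}.\tag{1}$$
Sublinear time requires $n<c$, and hence a gap above $e^Rt^{-3/4}$. We use (1) only as a benchmark. In fact, the statement fails for some parameters (Appendix D).

**Problem formulation.** For each query we want the $K$ segments with the largest attention, with ties broken by index. The *relative gap* of segment $l$ is
$$\epsilon_l=\max\{0,\ 1-a_l/a_{(K)}\}.$$
For $Q$ queries and failure probability $\delta$, set $\lambda=\lceil2\ln(c^3Q/\delta)\rceil$. The notation $\tilde O$ hides a fixed power of $\lambda$ and constants that depend on the parameters $r,\eta,\nu$ below. Real arithmetic, elementary functions, and uniform or Gaussian draws have unit cost.

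### 2.2 The proposed algorithm: Sonar

**Hierarchical structure.** Each segment has its own index. Inside it, each key is written as $k_i=\mu_i+y_i$, a center plus a residual, and there are few distinct centers. With $s_i=\langle q,y_i\rangle$, the weight of the key is $e^{R\langle q,\mu_i\rangle}e^{Rs_i}$.

**Accelerated segment scoring.** On a short interval $|s|\le\sigma$, the function $e^{Rs}$ is very close to a Taylor polynomial $p$ whose coefficients sum to far less than $e^R$. Since this sum governs the error of a coreset, we keep coresets for $p$. Keys with $|s_i|>\sigma$ are retrieved by hashing and corrected individually. We also read the keys whose centers have the largest logits, which makes the error relative.

**Query-driven restructuring.** Retrieval is fast only if few $|s_i|$ are large. When a query violates this condition, we answer it by a full scan and move the centers of the offending keys in the direction $\pm q$. Each move decreases $\|y_i\|^2$ by a constant, so each key moves a constant number of times. This bounds both the number of restructurings and the number of distinct centers.

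**The overall algorithm.** Sonar estimates the segment masses at successively finer accuracy and discards the segments that cannot be among the top $K$. It scores the survivors exactly. Appendix A gives the full procedure.

During decoding, we take $c$ to be the least power of two whose square is at least the context length. A segment is indexed when it fills, and the unfinished segment is read directly.

### 2.3 Theoretical justifications

We begin with the guarantee for one index. Neither its error nor its running time contains $e^R$.

**Lemma 1.** *Fix $r\ge1$ and $0<\nu\le1/2$. There is $\kappa$ with $(\nu/r)^{O(1/\nu)}\le\kappa\le\nu$ such that the following holds for all large $c$, all $d$ and all $R\le r\ln c$. Let $c^\nu\le m\le c$, let $S$ be a set of at most $m$ keys, and fix a sequence of $Q$ queries, revealed online. With probability at least $1-10Qme^{-\lambda/2}$, the index estimates*
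$$\beta=\sum_{i\in S}e^{R\langle q,k_i\rangle}$$
*with relative error at most $c^\nu/m$ for every query. It takes $\tilde O(dmc^{-\kappa})$ time per query, $\tilde O(dm^2)$ additional time in total, and $\tilde O(dm)$ memory.*

*Proof.* See Appendix B. ∎

This leads to our main theorem.

**Theorem 2.** *Fix $r\ge1$ and $0<\eta\le1/8$. There is $\kappa$ with $(\eta/r)^{O(1/\eta)}\le\kappa\le\eta$ such that the following holds for all large $c$, all $d$ and $2\eta\ln c\le R\le r\ln c$. Let up to $c$ segments and $Q$ queries arrive in any order, each possibly depending on earlier outputs. With probability at least $1-\delta$, Sonar returns the exact top $K$ segments for every query, in time*
$$\tilde O\Big(d\sum_l n(\epsilon_l)\Big),\qquad n(\epsilon)=\begin{cases}c^{-\kappa}\min\{c,\ e^R/\epsilon\},&\epsilon\ge c^{-1+\eta},\\ c,&\epsilon<c^{-1+\eta}.\end{cases}$$
*All building and restructuring takes $\tilde O(dt^{3/2})$ additional time in total, and the memory is $\tilde O(dt)$.*

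*Proof.* Appendix C derives the theorem from the lemmas in Appendix B. ∎

The lower limit on $R$ excludes no input, because $R$ is only an upper bound on the norms. The gaps affect only the running time, and the algorithm need not know them. Over a decoding run, the additional time is $\tilde O(d\sqrt t)$ per token.

For a direct comparison with (1), we restate the result for additive gaps.

**Corollary 3.** *In Theorem 2, let $K=1$ and $t^{-1+\eta}\le\Delta\le1/c$. A query with $a_{(1)}-a_{(2)}\ge\Delta$ takes time*
$$\tilde O\big(d\,c^{-\kappa}\min\{t,\ e^R/\Delta\}\big).$$

*Proof.* See Appendix D. ∎

An average token receives attention $1/t$. Thus a lead of $t^\eta$ average tokens suffices for truly sublinear search at every $R=O(\log t)$.

## 3 In-depth analyses

**Comparison with earlier bounds.** The table gives the work per segment at relative gap $\epsilon$, and the smallest gap that each bound handles in truly sublinear time. We omit $d$ and logarithms, and in the last column we omit arbitrarily small powers of $c$. The first row is (1) with $a_{(1)}=\Theta(1/c)$.

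| Method | Work per segment | Smallest relative gap |
|---|---|---|
| Radar, as stated | $e^{2R}/\epsilon^2$ | $e^R/\sqrt c$ |
| Hashing and sampling (Charikar et al., 2020) | $e^{O(R)}/\epsilon^2$ | at least $1/\sqrt c$ |
| Coresets (Chen et al., 2026a) | $e^{R(1+o(1))}/\epsilon$ | $e^R/c$ |
| **Sonar**, $R=\Theta(\log c)$ | $c^{-\kappa}\min\{c,e^R/\epsilon\}$ | $1/c$ |

For $R=\Omega(\log c)$ and $d=(\log c)^{1+\Omega(1)}$, any summary that estimates a segment's mass needs $\tilde\Omega(\min\{c,e^{R(1-o(1))}/\epsilon\})$ bits (Chen et al., 2026a, Theorem 2.2). In polylogarithmic dimension, Sonar therefore scores a segment polynomially faster than an optimal summary can be read.

**Removing the gap assumption.** A relative accuracy near $1/c$ is much finer than the random fluctuation of a segment's mass. As a result, a tiny amount of noise makes Sonar fast for all queries at once. This is a smoothed analysis in the sense of Spielman and Teng (2004).

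**Corollary 4.** *In Theorem 2, let $d\le t^{1/2-3\eta}$. Take arbitrary fixed keys of norm at most $1/2$, and add independent $\mathcal N(0,\xi^2)$ noise to each coordinate, where $\xi=t^{-1/4+\eta}$. With probability $1-\exp(-c^{\Omega(1)})$ over the noise, the keys lie in the unit ball and the query time in Theorem 2 is*
$$\tilde O\big(d\,(t^{1-\kappa/2}+K\sqrt t)\big)$$
*simultaneously for all queries with $1/R\le\|q\|\le1$.*

*Proof.* See Appendix D. ∎

**The effect of $R$.** Even for perturbed keys, the saving must vanish as $r$ grows.

**Proposition 5.** *Assume SETH for randomized algorithms. For every $\kappa_0>0$ there is $r$ with the following property. In the setting of Corollary 4, with $R=r\ln c$ and $d=O(\log t)$, no algorithm finds the top segments of $t$ queries with probability $3/4$ in total time $O(t^{2-\kappa_0})$.*

*Proof.* See Appendix D. ∎

**Limitations.** Our value of $\kappa$ is far too small to predict a speedup at current context lengths, and we report no experiments. Sonar needs near-linear extra memory, whereas Radar stores $n\sqrt t$ numbers. For coarse gaps and moderate $R$, hashing estimators can be faster. For $R=o(\log t)$, we claim no gain over coresets.

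## 4 Related work

**Summaries of the cache.** Liberty et al. (2026) and Chen et al. (2026a,b) give nearly tight bounds on the space needed for attention. Our coresets use the self-balancing walk of Alweiss et al. (2021), with the kernel analysis of Dwivedi and Mackey (2024). The first half of Lemma 10 is a version of the known $e^R/\epsilon$ bound, which Chen et al. (2026a) also obtain by recentering.

**Retrieval and sampling.** Charikar and Siminelakis (2017) and Charikar et al. (2020) estimate kernel sums by hashing. Zharkov et al. (2026) estimate attention from $O(\epsilon^{-2})$ keys, given an inner-product search oracle. Charikar et al. (2024) combine discrepancy with space partitioning to obtain a $1/\epsilon$ rate for smooth kernels, and Chen et al. (2026a) note the difficulty of extending this to Gaussian kernels. Our retrieval step is a simple form of the Gaussian filters of Andoni et al. (2017). Our outer loop is successive elimination (Even-Dar et al., 2006).

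**Polynomial and low-rank approximation.** Alman and Song (2023) and Schröder and Mackey (2026) reach higher accuracy than we do, under joint restrictions on the dimension and the norms. Correcting a low-rank approximation on its large entries appears in Chen et al. (2021) and Aliakbarpour et al. (2026). Our restructuring rule forces the correction to be sparse for arbitrary keys and online queries. Proposition 5 adapts the reductions from Rubinstein (2018) used by Alman and Song (2023) and Haverbeck et al. (2026).

**Data-dependent structure.** Recentering dense spherical caps is due to Andoni and Razenshteyn (2015). We must remove caps of polynomially small density, and we let the queries discover them. The potential argument is of perceptron type (Novikoff, 1962). Letting a few expensive queries improve a data structure also appears in Larsen and Williams (2017).

## 5 Conclusion

We have shown that the top attention segments can be found exactly in truly sublinear amortized time, for gaps down to $t^{-1+\eta}$ and all $R=O(\log t)$. The result holds in every dimension and for adaptive inputs. For slightly perturbed keys the gap condition disappears, and the remaining condition on $R$ is necessary under SETH.

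## A Complete algorithm

**Parameters.** Given $r$ and $\nu$, let $x\in(0,1)$ solve $rx\ln(e/x)=\nu/4$. Define the constants
$$\sigma=\frac xe\,e^{-1/(rx)},\qquad\gamma=\frac\sigma4,\qquad D=\lceil\gamma^{-2}\rceil,\qquad\kappa=\frac{\nu}{8D}.$$
Since $1/(rx)=O(\nu^{-1}\ln(r/\nu))$, we have $(\nu/r)^{O(1/\nu)}\le\kappa\le\nu/128$. Let $b$ be the power of two in $[c^\kappa,2c^\kappa)$, and put
$$g=\lfloor rx\ln c\rfloor,\qquad p(s)=\sum_{j=0}^g\frac{(Rs)^j}{j!}.$$
The kernel $p(\langle\cdot,\cdot\rangle)$ is positive semidefinite, because $p$ has nonnegative coefficients.

**Algorithm 1: the index of a set $S$ with $|S|\le m$.** If $\lambda>b$, answer every query by a full scan. Otherwise, start with $\mu_i=0$ for all $i$ and run Build. Recall that $y_i=k_i-\mu_i$ and $s_i=\langle q,y_i\rangle$. Call a key *deviant* if $|s_i|>\gamma$, and an *outlier* if $|s_i|>\sigma$.

*Build.*

1. Group the keys by center. Cut each group into *classes* of $\lceil m/b\rceil$ keys and at most one smaller class. Write $\mu_G$ for the center of class $G$.
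2. Thin the residuals of each class $G$ by the factor $b$, using Lemma 7 with the kernel $p(\langle\cdot,\cdot\rangle)$. Call the resulting subset $G'$.
3. Build the tables of Lemma 8 on the residuals.

*Query $q$.*

1. Place the keys in $m$ slots, some possibly empty, and sample $4\lambda b$ slots with replacement. If at least $8\lambda$ samples hold deviant keys, *restructure*: compute $\beta$ exactly, add $\gamma\operatorname{sign}(s_i)q$ to the center of every deviant key, run Build with fresh randomness, and return $\beta$.
2. Otherwise, compute $w_G=e^{R\langle q,\mu_G\rangle}$ for every class. Read whole classes in decreasing order of $w_G$ until at least $5m/b$ keys, or all keys, have been read. Let $\beta_{\rm read}$ be their exact mass.
3. Retrieve the set $O$ of outliers by Lemma 8.
4. Return
$$\hat\beta=\beta_{\rm read}+\sum_{G\text{ unread}}w_G\Big(b\sum_{i\in G'}p(s_i)+\sum_{i\in G\cap O}\big(e^{Rs_i}-p(s_i)\big)\Big).\tag{2}$$

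**Algorithm 2: Sonar.** Set $\nu=\eta/2$. The *levels* are the numbers $\epsilon\in\{1/4,1/8,\dots\}$ with $\epsilon\ge c^{-1+\nu}$. When a segment arrives, build the estimator of Lemma 10 for it at every level. If there are at most $K$ segments, answer a query with all of them. Otherwise, proceed as follows.

1. Mark all segments active.
2. For each level $\epsilon$ in decreasing order, estimate the masses of the active segments. Let $\hat\beta_{(K)}$ be the $K$th largest estimate. Deactivate $l$ if $\hat\beta_l/(1-\epsilon)<\hat\beta_{(K)}/(1+\epsilon)$.
3. Compute the exact masses of the remaining segments and return the top $K$.

## B Essential lemmas

Throughout, $c$ is large in terms of $r$ and $\nu$, and $c^\nu\le m\le c$.

**Lemma 6 (truncation).** *We have $p(1)\le c^{\nu/4}$ and $e^{R\sigma}\le c^{\nu/4}$. For $|s|\le\sigma$, we have $|e^{Rs}-p(s)|\le1/c$.*

*Proof.* For $j\le g$ we have $R^j\le x^{-g}(xR)^j$. Hence
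$$p(1)\le x^{-g}e^{xR}\le(e/x)^{rx\ln c}=c^{\nu/4}.$$
Also $R\sigma\le rx\ln c\le(\nu/4)\ln c$. Finally, since $\sigma<x$ and $g+1>rx\ln c$,
$$\sum_{j>g}\frac{(R\sigma)^j}{j!}\le(\sigma/x)^{g+1}e^{xR}\le(e\sigma/x)^{rx\ln c}=\frac1c.\qquad∎$$

**Lemma 7 (thinning; adapted from Alweiss et al., 2021, and Dwivedi and Mackey, 2024).** *Let $\mathcal K$ be a positive semidefinite kernel, let $(y_i)_{i\in G}$ be points, and let $B$ be a power of two. With $O(|G|^2)$ kernel evaluations, one can compute a random subset $G'$ of size at most $|G|/B$ with the following property. For each fixed $q$, with probability at least $1-8|G|e^{-\lambda/2}$,*
$$\Big|\sum_{i\in G}\mathcal K(q,y_i)-B\sum_{i\in G'}\mathcal K(q,y_i)\Big|\le\lambda(B-1)\sqrt{\mathcal K(q,q)\max_i\mathcal K(y_i,y_i)}.$$

*Proof.* We describe one halving round on $N\ge1$ points. Let $v_1,\dots,v_N$ be their feature vectors, divided by $\max_{i\in G}\sqrt{\mathcal K(y_i,y_i)}$. Put $W_0=0$ and $u_i=\langle W_{i-1},v_i\rangle/\lambda$. If $|u_i|\le1$, let $\chi_i$ be a random sign with mean $-u_i$. Otherwise, let $\chi_i=-u_i$. Set $W_i=W_{i-1}+\chi_iv_i$. All the $u_i$ can be computed from $O(N^2)$ kernel values.

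We claim that $\mathbb E e^{\langle z,W_i\rangle}\le e^{\lambda\|z\|^2/2}$ for every $z$. Let $h=\langle z,v_i\rangle$ and $z'=z-hv_i/\lambda$. Hoeffding's lemma gives
$$\mathbb E e^{\langle z,W_i\rangle}\le e^{h^2/2}\,\mathbb E e^{\langle z',W_{i-1}\rangle}.$$
Since $\|z'\|^2\le\|z\|^2-h^2/\lambda$, the claim follows by induction. Therefore
$$\Pr\big(|\langle z,W_i\rangle|>\lambda\|z\|\big)\le2e^{-\lambda/2}.$$

Apply this to each pair $(v_i,W_{i-1})$, and to $W_N$ with the feature vector of $q$. Except with probability $4Ne^{-\lambda/2}$, all the $\chi_i$ are signs and $|\sum_i\chi_i\mathcal K(q,y_i)|$ is at most $\lambda$ times the square root in the statement.

Keep the smaller sign class and double its weight. (If some $\chi_i$ is not a sign, keep nothing.) Up to sign, this changes the kernel sum by the signed sum above. Repeat for $\log_2B$ rounds. The weights before the rounds sum to $B-1$, and the sizes sum to at most $2|G|$. ∎

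**Lemma 8 (retrieval).** *At most $m$ residuals in the unit ball can be preprocessed in time $\tilde O(dm^2/b)$ and memory $\tilde O(dm)$ so that the following holds. For each fixed query with at most $4m/b$ deviant keys, the set of outliers is returned in time $\tilde O(dm/b)$, with probability at least $1-me^{-\lambda/2}$.*

*Proof.* Append one coordinate for the residuals and another for the queries, so that all become unit vectors with the same values $s_i$. Let $\theta=\sqrt{\nu\ln c}\ge1$, and let $\pi_0$ be the standard normal measure of $[\theta,\theta+1]$. Put $M=\lceil4/\pi_0\rceil$. Then $M=c^{\nu/2+o(1)}\le m/b$.

A table consists of independent standard Gaussian vectors $\omega_1,\dots,\omega_M$. Key $i$ is stored in the first list $j$ with $\langle\omega_j,y_i\rangle\in[\theta,\theta+1]$, if there is one. A query scans the lists with $|\langle\omega_j,q\rangle|\ge\sigma\theta$ and reports the outliers in them. It abandons the table if they hold more than $64m/b$ keys.

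A key is stored with probability at least $1-e^{-4}$. Given that it is stored in list $j$,
$$\langle\omega_j,q\rangle=s_iX+\sqrt{1-s_i^2}\,Y,$$
where $X\in[\theta,2\theta]$ and $Y$ is an independent standard normal. The list of an outlier is therefore selected with probability at least $1/2$. For a non-deviant key we have $|s_iX|\le\sigma\theta/2$, so its list is selected with probability at most
$$2e^{-\sigma^2\theta^2/8}\le2c^{-2\nu/D}\le4/b.$$

The selected lists thus hold at most $8m/b$ keys in expectation, and the table is abandoned with probability at most $1/8$. A given outlier is reported with probability at least $(1-e^{-4})/2-1/8>1/3$. With $2\lambda$ independent tables, it is missed with probability at most $(2/3)^{2\lambda}\le e^{-\lambda/2}$. A union bound over the outliers proves the claim. Building the tables takes $O(\lambda dmM)$ time. ∎

**Lemma 9 (restructuring).** *The residuals always lie in the unit ball. With probability at least $1-Qe^{-\lambda}$, the following all hold:*

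1. *every query that passes step 1 without restructuring has at most $4m/b$ deviant keys;*
2. *there are at most $Db$ restructurings;*
3. *there are never more than $c^{\nu/4}$ classes.*

*Proof.* When the center of a deviant key moves,
$$\|y_i-\gamma\operatorname{sign}(s_i)q\|^2\le\|y_i\|^2-2\gamma|s_i|+\gamma^2\le\|y_i\|^2-\gamma^2.$$
So the residuals stay in the unit ball, and each key moves at most $D$ times.

If at most $m/b$ keys are deviant, the count in step 1 has mean at most $4\lambda$. By the Chernoff bound, it reaches $8\lambda$ with probability at most $e^{-4\lambda/3}$. If more than $4m/b$ keys are deviant, the mean exceeds $16\lambda$, and the count is below $8\lambda$ with probability at most $e^{-2\lambda}$.

Exclude these events for all queries. Then the first claim holds. Every restructuring moves more than $m/b$ keys, and there are at most $Dm$ moves in total, which gives the second claim.

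Each center is a sum of at most $D$ vectors $\pm\gamma q$, where $q$ ranges over at most $Db$ queries. Hence there are at most $(2Db+1)^D=O(c^{\nu/8})$ centers. Cutting the groups adds at most $b$ classes, which gives the third claim. ∎

**Proof of Lemma 1.** If $\lambda>b$, a full scan costs $O(dm)=O(\lambda dm/b)$ and has no error. Assume that $\lambda\le b$.

*Probability.* The centers and classes depend only on the keys, the queries and the samples in step 1. Condition on these samples, and assume the conclusions of Lemma 9. The thinning and the tables use independent randomness, so Lemmas 7 and 8 apply to each query. The total failure probability is at most
$$Q\big(e^{-\lambda}+8me^{-\lambda/2}+me^{-\lambda/2}\big)\le10Qme^{-\lambda/2}.$$

*Error.* The answer is exact if the query restructures or if all classes are read. Otherwise, let $w^*$ be the largest $w_G$ among the unread classes. At least $5m/b$ keys were read, and at most $4m/b$ of them are deviant. Each of the others has weight at least $w^*e^{-R\sigma}$. By Lemma 6,
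$$w^*\le\beta\,b\,c^{\nu/4}/m.\tag{3}$$

For an unread class $G$, the bracket in (2) differs from $\sum_{i\in G}e^{Rs_i}$ by the thinning error for $p$ and the truncation errors of the non-outliers. Since $p(\|y\|^2)\le p(1)$ on the unit ball, Lemmas 6 and 7 bound the difference by $\lambda bc^{\nu/4}+|G|/c$. Summing over at most $c^{\nu/4}$ classes and using (3),
$$|\hat\beta-\beta|\le w^*\big(\lambda bc^{\nu/2}+1\big)\le\frac{2b^3c^{3\nu/4}}m\,\beta\le\frac{c^\nu}m\,\beta.$$

*Cost.* Apart from restructuring, a query handles $4\lambda b$ samples, at most $c^{\nu/4}$ classes, $O(m/b)$ keys in step 2, and at most $m/b$ thinned keys. It also makes one call to Lemma 8. Since $b$ and $c^{\nu/4}$ are at most $m/b$, the total is $\tilde O(dm/b)$.

One build costs $\tilde O(dm^2/b)$, because $\sum_G|G|^2\le m\lceil m/b\rceil$. There are at most $Db+1$ builds, which cost $\tilde O(dm^2)$ together. Only the current build is stored. ∎

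**Lemma 10 (estimation at a given level).** *Under the hypotheses of Theorem 2, let $\nu=\eta/2$ and $c^{-1+\nu}\le\epsilon\le1$. Fix a segment and a sequence of $Q$ queries. Except with probability $O(Qc\ln^2c)\,e^{-\lambda/2}$, the mass $\beta$ of the segment can be estimated with relative error $\epsilon$ for every query, in time*
$$\tilde O\big(dc^{-\kappa}\min\{c,e^R/\epsilon\}\big).$$
*The additional time is $\tilde O(dc^2)$ in total, and the memory is $\tilde O(dc)$.*

*Proof.* Let $m=\lceil\lambda^4e^R/\epsilon\rceil$. If $m\ge c$, apply Lemma 1 to the whole segment with size bound $c$. The error is $c^{\nu-1}\le\epsilon$, and the time is as claimed because $c=\tilde O(e^R/\epsilon)$.

Suppose $m<c$. Let $S$ be the set of keys not yet assigned, and let $\mu$ be their mean. Remove the part
$$P=\{i\in S:\|k_i-\mu\|^2\le1+1/R\}$$
and repeat. The average of $\|k_i-\mu\|^2$ over $S$ is at most 1, so Markov's inequality gives $|P|\ge|S|/(R+1)$. Hence there are $O(\ln^2c)$ parts. By Jensen's inequality on $S$, every query satisfies
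$$|P|\,e^{R\langle q,\mu\rangle}\le|S|\,e^{R\langle q,\mu\rangle}\le\beta.$$

Let $B_P\ge1$ be the least power of two with $|P|/B_P\le m$, so that $B_P-1\le2|P|/m$. Thin the vectors $k_i-\mu$, $i\in P$, by the factor $B_P$, using Lemma 7 with the kernel $e^{R\langle\cdot,\cdot\rangle}$. The resulting error in the mass of $P$ is at most
$$e^{R\langle q,\mu\rangle}\cdot\lambda\,\frac{2|P|}m\cdot e^{R+1/2}\le\frac{4\lambda e^R}m\,\beta\le\frac{4\epsilon}{\lambda^3}\,\beta.$$
Since $\lambda\ge\ln c$, these errors sum to at most $\epsilon\beta/4$.

Now index the retained keys of each part by Lemma 1, with size bound $m$ and independent randomness. Return the sum of the estimates, weighted by $B_P$. Because $e^R\ge c^\nu$, the lemma applies and gives relative error $c^\nu/m\le\epsilon/4$. The combined relative error is at most $(1+\epsilon/4)^2-1\le\epsilon$. The costs and failure probabilities follow by summing over the parts. ∎

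## C The proof of Theorem 2

*Proof.* First suppose that the input sequence is fixed in advance. There are at most $c$ segments and $O(\ln c)$ levels. By Lemma 10, all estimators meet their guarantees except with probability
$$O(Qc^2\ln^3c)\,e^{-\lambda/2}\le Qc^3e^{-\lambda/2}\le\delta.$$
To justify this, condition on the randomness of all coarser levels. This fixes the subsequence of queries that reaches a given estimator, and that estimator's own randomness is independent. From now on, assume that all the guarantees hold.

*Correctness.* If $l$ is deactivated at level $\epsilon$, then
$$\beta_l\le\frac{\hat\beta_l}{1-\epsilon}<\frac{\hat\beta_{(K)}}{1+\epsilon}.$$
At least $K$ segments have mass no smaller than the right side, so $l$ is not among the top $K$. The top $K$ segments therefore stay active, and the last step returns them.

*Time.* Since the top $K$ segments are active, $\hat\beta_{(K)}\ge(1-\epsilon)\beta_{(K)}$. A segment that survives level $\epsilon$ thus satisfies
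$$\beta_l\ge\Big(\frac{1-\epsilon}{1+\epsilon}\Big)^2\beta_{(K)}\ge(1-4\epsilon)\beta_{(K)},$$
that is, $\epsilon_l\le4\epsilon$. So segment $l$ is estimated only at levels $\epsilon\ge\epsilon_l/8$, and each such estimate costs $\tilde O(d\,n(\epsilon_l))$.

The last level is below $2c^{-1+\eta/2}$. A segment that is scored exactly therefore has $\epsilon_l<8c^{-1+\eta/2}<c^{-1+\eta}$, and its cost $O(dc)$ equals $O(d\,n(\epsilon_l))$. Summed over segments and levels, the additional time is $\tilde O(dc^3)=\tilde O(dt^{3/2})$ and the memory is $\tilde O(dt)$.

*Adaptive inputs.* Fix the randomness of the process that generates the keys and queries. Consider the input sequence that it produces when every answer is correct. Correct answers are unique, so this sequence does not depend on Sonar's randomness. With probability at least $1-\delta$, Sonar answers all of it correctly and within the stated bounds. On that event, induction on the steps shows that the actual interaction produces exactly this sequence. ∎

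## D Additional proofs

**Proof of Corollary 3.** Let $H=\min\{t,e^R/\Delta\}$. The hypotheses give $c\le1/\Delta\le c^{-2\eta}H$. We bound $\sum_ln(\epsilon_l)$.

The top segment contributes $c\le c^{-\kappa}H$. The segments with $a_l\le a_{(1)}/2$ contribute at most $c^{-\kappa}\min\{t,2ce^R\}\le2c^{-\kappa}H$ in total.

There are at most $\min\{c,2/a_{(1)}\}$ other segments, and each has $\epsilon_l\ge\Delta/a_{(1)}$. If $\Delta/a_{(1)}\ge c^{-1+\eta}$, they contribute at most $c^{-\kappa}\min\{t,2e^R/\Delta\}$. Otherwise, they contribute at most
$$2c/a_{(1)}<2c^\eta/\Delta\le2c^{-\eta}H.$$
In both cases the total is $O(c^{-\kappa}H)$. ∎

**Proof of Corollary 4.** By Gaussian concentration, all noise vectors have norm at most $2t^{-\eta/2}$, except with probability $\exp(-c^{\Omega(1)})$. On this event the keys lie in the unit ball. Each function $F_l(q)=\ln\beta_l(q)$ is then $R$-Lipschitz and takes values in $[-R,R+\ln c]$.

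Fix $q$ with $R\|q\|\ge1$, without conditioning on that event. The noise adds independent normal variables of standard deviation at least $\xi$ to the logits of a segment. Their mean is normal with standard deviation at least $\xi/\sqrt c$, and it is independent of their deviations from the mean. The mean enters $F_l(q)$ additively. Hence $F_l(q)$ has density at most $\sqrt c/(\xi\sqrt{2\pi})$.

Put $w=c^{-1+\eta}$, and recall that $\xi=c^{-1/2+2\eta}$. A fixed interval of length $5w$ contains $F_l(q)$ with probability at most $2c^{-\eta}$, independently over $l$. By the Chernoff bound, it contains more than $4c^{1-\eta}$ of these values with probability at most $\exp(-2c^{1-\eta}/3)$.

Take a $(w/R)$-net inside $\{q:1/R\le\|q\|\le1\}$, and all intervals $[jw,(j+5)w]$, $j\in\mathbb Z$, that meet $[-R,R+\ln c]$. There are $\exp(O(d\ln c))$ pairs of a net point and an interval. Since $d\le c^{1-6\eta}$, a union bound covers all of them.

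Now let $q$ be any query in the stated range. Fewer than $K$ segments have $\beta_l>\beta_{(K)}$. Every other segment with $\epsilon_l<w$ has $F_l(q)\in[\ln\beta_{(K)}-2w,\ \ln\beta_{(K)}]$. At the nearest net point, these values lie in an interval of length $4w$, and hence in one of the chosen intervals. So at most $K+4c^{1-\eta}$ segments have $\epsilon_l<w$. It follows that
$$\sum_ln(\epsilon_l)\le c^{2-\kappa}+c\,(K+4c^{1-\eta})=O(t^{1-\kappa/2}+K\sqrt t).\qquad∎$$

**Proof of Proposition 5.** We may assume $\kappa_0\le1/4$. We use Theorem 1.1 of Rubinstein (2018) in the following form. Under SETH, there are $C,\varepsilon_0>0$ such that no $O(t^{2-\kappa_0})$-time algorithm finds a $(1+\varepsilon_0)$-approximate closest pair, in Hamming distance, between two sets $A,B\subseteq\{0,1\}^d$ of size $t$, where $d=C\log t$. By repeating points, we may assume that $t$ is a square.

Choose a constant $\alpha>0$ so that a Hamming ball of radius $\alpha\ln t$ has at most $\sqrt t$ points. If the minimum distance is at most $\alpha\ln t$, enumerating these balls finds a closest pair in time $t^{3/2+o(1)}$.

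Otherwise, map $u\in A$ to the key $(2u-\mathbf1)/(2\sqrt d)$ and $v\in B$ to the query $(2v-\mathbf1)/\sqrt d$. Perturb the keys as in Corollary 4. With probability $1-o(1)$, every logit equals
$$\frac R2-\frac Rd\operatorname{dist}(u,v)+o(1).$$
The top segment contains a key whose logit is within $\ln c$ of the largest one. Its distance from $v$ exceeds the smallest by at most $(d/R)(\ln c+1)\le2d/r$. For a large constant $r$, this is at most $\varepsilon_0\alpha\ln t$.

Scanning the top segment of every query therefore finds a $(1+\varepsilon_0)$-approximate closest pair in additional time $t^{3/2+o(1)}$. An algorithm as in the proposition would contradict Rubinstein's theorem. ∎

**A counterexample to condition (1).** Take $c=1000$, $e^{2R}=1000$, $n=1$ and $\delta=0.01$. Let $q$ be a unit vector. Let every key in the first segment equal $q$, and let all other keys equal $-q$. The gap is $999/1999>0.49$, while the right side of (1) is below $0.32$. With its single Gaussian direction $\omega$, Radar ranks the first segment on top exactly when $\langle\omega,q\rangle\ge0$. This has probability $1/2$, whereas the theorem claims $0.99$. One cause is that the proof replaces $a_{(1)}$ by its lower bound $1/c$ inside a sufficient condition.

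## E Discussion on future work

**Smaller gaps.** We do not know whether relative gaps polynomially below $1/c$ can be resolved online in truly sublinear time, for worst-case keys in arbitrary dimension. Proposition 5 shows that our range of $R$ is optimal, but it does not address the range of gaps.

**A larger saving.** The exponent $\kappa$ is small mainly because Lemma 6 forces the interval $[-\sigma,\sigma]$ to be short. The best possible dependence of $\kappa$ on $r$ and $\eta$ remains open.
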